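# Exactly one logarithm: nonadaptive sampling with tensor leverage scores for tubal nuclear norm completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang, Hu, Yu and Ng showed that tubal nuclear norm minimization recovers any $n\times n\times n$ tensor of tubal-rank $r$ from $O(rn^2\log^2 n)$ entries, sampled independently according to sums of tensor leverage scores. We show that exactly one logarithm can be removed. The same rule succeeds with high probability from $O(rn^2\log n)$ entries. The bound extends to all shapes, and for matrices it answers a question left open by Hariri. Conversely, every nonadaptive sampling plan that knows only the leverage scores needs $\Omega(\min\{n^3,rn^2\log n\})$ entries in the worst case for this convex program to succeed, even if it correlates the sampled positions arbitrarily.

**Keywords:** Tensor completion; Leverage scores; Tensor singular value decomposition; Sample complexity

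## 1. Introduction

Tensor completion asks for all entries of a multiway array when only a few have been observed. The model case is an $n\times n$ matrix $\mathbf M$ of rank $r$, observed on a set $\Omega$ and reconstructed by solving

$$\min_{\mathbf X}\ \|\mathbf X\|_*\quad\text{s.t. }\ \mathcal P_\Omega(\mathbf X)=\mathcal P_\Omega(\mathbf M).\tag{1}$$

Candès and Recht [2] proved exact recovery of incoherent matrices from uniform samples, and Candès and Tao [3] showed that order $nr\log n$ such samples are necessary. Using the golfing scheme of Gross [4], Y. Chen [5] obtained $O(nr\log^2n)$ under standard incoherence alone. Y. Chen et al. [6] reached this bound for every matrix through the *additive rule*, which samples an entry in proportion to the sum of its row and column leverage scores.

For uniform sampling, the second logarithm was reduced by Ding and Chen [7], and recently removed by Hariri [8] and by Yan et al. [9]. Hariri [10] transferred this result to a rule based on products of leverage weights, and left the additive rule open. Correlated sampling can do better when the decoder is unrestricted. For $r\ge2$ the optimal cost is then of order $\min\{n^2,nr\log r\}$ [10], attained by reading whole rows and columns [11].

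For third-order tensors, the tensor singular value decomposition (t-SVD) [12] leads to minimizing the tubal nuclear norm (TNN):

$$\min_{\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}}\ \|\mathcal X\|_{\rm TNN}\quad\text{s.t. }\ \mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal M).\tag{2}$$

Zhang and Aeron [13] analyzed (2) under uniform sampling, and Song et al. [14] state a one-logarithm bound for that model in terms of the multi-rank. These bounds grow with the largest leverage score. Coherent tensors were considered in [15] and by X. Chen et al. [1], who proved that the additive rule with tensor leverage scores succeeds with a factor $\log^2((n_1+n_2)n_3)$.

This work determines how far the theorem of [1] can be improved. It makes three contributions.

- We prove that the additive rule succeeds with one logarithm, for every tensor and with an explicit constant. The case $n_3=1$ settles the question in [10].
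- We prove that no nonadaptive plan based on the scores can remove the remaining $\log n$ for program (2). This holds for $n\times n\times n_3$ tensors when $r\ge2$, and for $n\times n\times n$ tensors when $r=1$. In particular, the convex program cannot exploit the saving that correlated sampling offers to other matrix decoders.
- We give a short construction of the dual certificate that does not use [7–10]. Golfing pays two logarithms because it takes logarithmically many batches, each large enough to shrink the residual on all slices at once. We take one sample per step, clip the residual where it is large, and control it through a single potential.

The weights in our potential come from the weighted norms of [6,1]. Updating after each sample is familiar from the randomized Kaczmarz method [16], and hyperbolic cosine potentials from balancing games [17].

Sect. 2 fixes the notation, Sect. 3 states and proves the two theorems, and Sect. 4 discusses their scope. Concentration inequalities and technical proofs are in the appendices.

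## 2. Notations and preliminaries

All tensors are real, and logarithms are natural. An entry is indexed by $\xi=(i,j,k)$, with $k$ taken modulo $n_3$. The tensor $\mathcal E^\xi$ has a single one at $\xi$. The inner product and the norm $\|\cdot\|_F$ are entrywise.

**Definition 1** (t-product and norms [12,13]). The Fourier slices of $\mathcal X$ are $\widehat{\mathcal X}^{(l)}=\sum_k\mathcal X(:,:,k)e^{-2\pi\mathrm ikl/n_3}$, and $\overline{\mathcal X}$ is the block diagonal matrix they form. The t-product $*$ multiplies corresponding Fourier slices. We set $\|\mathcal X\|=\|\overline{\mathcal X}\|$ and $\|\mathcal X\|_{\rm TNN}=\|\overline{\mathcal X}\|_*$.

Parseval's identity gives

$$n_3|\langle\mathcal X,\mathcal Y\rangle|\le\|\mathcal X\|\,\|\mathcal Y\|_{\rm TNN},\qquad \sqrt{n_3}\,\|\mathcal X\|_F\le\|\mathcal X\|_{\rm TNN}.\tag{3}$$

Fix $\mathcal M\ne0$, and let $\widehat{\mathcal M}^{(l)}=\mathbf U_l\boldsymbol\Sigma_l\mathbf V_l^*$ be compact SVDs of ranks $r_l$. The tubal-rank is $r=\max_l r_l$. We put $R=\sum_lr_l\le rn_3$.

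**Definition 2** (Tangent space). Let $\mathcal A$, $\mathcal B$ and $\mathcal H$ have Fourier slices $\mathbf U_l\mathbf U_l^*$, $\mathbf V_l\mathbf V_l^*$ and $\mathbf U_l\mathbf V_l^*$, respectively. The space $T$ is the range of the orthogonal projection

$$\mathcal P_T(\mathcal Z)=\mathcal A*\mathcal Z+\mathcal Z*\mathcal B-\mathcal A*\mathcal Z*\mathcal B .$$

The matrix formula [21], applied to each slice, shows that the subdifferential of the TNN at $\mathcal M$ is

$$\{\,n_3(\mathcal H+\mathcal W):\ \mathcal W\in T^\perp,\ \|\mathcal W\|\le1\,\}.\tag{4}$$

**Definition 3** (Tensor leverage scores). We set

$$a_i=\frac1{n_3}\sum_l\widehat{\mathcal A}^{(l)}_{ii},\qquad b_j=\frac1{n_3}\sum_l\widehat{\mathcal B}^{(l)}_{jj},\qquad s_\xi=a_i+b_j,\qquad L=\sum_\xi s_\xi=(n_1+n_2)R .$$

The normalized scores $\mu_i,\nu_j$ of [1] satisfy $a_i\le\mu_ir/n_1$ and $b_j\le\nu_jr/n_2$, with equality when every $r_l$ equals $r$.

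Write $\alpha_{i'i}=\|\mathcal A(i',i,:)\|_F^2$ and $\beta_{jj'}=\|\mathcal B(j,j',:)\|_F^2$. Since the Fourier slices of $\mathcal A$ and $\mathcal B$ are projections, Parseval and Cauchy–Schwarz give

$$\sum_i\alpha_{i'i}=a_{i'},\quad \sum_j\beta_{jj'}=b_{j'},\quad |\mathcal A_{i'ik}|\le\sqrt{a_{i'}a_i},\quad |\mathcal B_{jj'k}|\le\sqrt{b_jb_{j'}}.\tag{5}$$

The matrix inequality $\alpha_{i'i}\le a_{i'}a_i$ can fail when $n_3>1$, and we do not use it.

In the decomposition $\mathcal P_T(\mathcal E^\xi)=\mathcal A*\mathcal E^\xi*(\mathcal I-\mathcal B)+\mathcal E^\xi*\mathcal B$, the rows of the first term are orthogonal to those of the second in every Fourier slice. Hence

$$\|\mathcal P_T(\mathcal E^\xi)(i',:,:)\|_F^2\le\alpha_{i'i}+\mathbf 1_{i=i'}\,b_j,\qquad \|\mathcal P_T(\mathcal E^\xi)\|_F^2\le s_\xi .\tag{6}$$

## 3. Main results

**Theorem 1.** *Let $\mathcal M\in\mathbb R^{n_1\times n_2\times n_3}$ be nonzero, let $0<\delta<1$, and put $\Lambda=\log(5(n_1+n_2)n_3/\delta)$. Suppose the entries are observed independently with probabilities*

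$$p_{ijk}\ge\min\{2000\,(a_i+b_j)\,\Lambda,\ 1\}.\tag{7}$$

*Then $\mathcal M$ is the unique minimizer of (2) with probability at least $1-\delta$.*

**Remark 1.** With equality in (7), the expected number of observations is at most $2000(n_1+n_2)R\Lambda$. Taking $\delta$ of order $(n_1+n_2)^{-10}$ gives Theorem 1 of [1] with $\log$ in place of $\log^2$, and without its second lower bound on $p_{ijk}$. Overestimates of the scores may also be used.

**Remark 2.** The additive rule needs $n_3$ inside the logarithm. Let $n_1=n_2=n$ and $n_3\ge3$, and let every tube of $\mathcal M$ be $\mathbf c/n$, where $\mathbf c=(1,0,\dots,0)-\frac2{n_3}(1,\dots,1)$. Then $\mathcal H=\mathcal M$ and $a_i=b_j=1/n$. The indicator of each fiber $(i,:,k)$ lies in $T$ and is not orthogonal to $\mathcal H$. By Proposition 1(b) below, every such fiber must meet $\Omega$. For $p_{ijk}=K(a_i+b_j)\le1/2$, this has probability at most $\exp(-nn_3e^{-4K})$.

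A *score-based plan* assigns to the dimensions, the tubal-rank and the leverage scores an arbitrary probability distribution on sets $\Omega$. The positions may be dependent, but they are chosen before any value is seen.

**Theorem 2.** *Let $n_1=n_2=n$ exceed an absolute constant. Suppose either that $2\le r\le n$ and $n_3$ is arbitrary, or that $r=1$ and $n_3=n$. There is a finite family of tensors, with all Fourier slices of rank $r$ and with the same scores $\mu_i,\nu_j\le2$, that has the following property. If a score-based plan makes each member a minimizer of (2) with probability at least $1/2$, then*

$$\mathbb E|\Omega|\ge\frac1{400}\,nn_3\min\{n,\ r\log n\}.$$

Together, the theorems show that the optimal worst-case cost of a score-based plan for (2) on $n\times n\times n$ tensors is

$$\Theta\big(\min\{n^3,\ rn^2\log n\}\big)\qquad\text{for every }1\le r\le n,$$

and that the rule of [1], with one logarithm, attains it. For $r\ge2$, the two bounds also match whenever $n_3$ is at most a fixed power of $n$.

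**Remark 3.** For matrices of rank two, an unrestricted decoder needs only $O(n)$ entries from a score-based plan [10,11]. By Theorem 2, program (1) needs $\Omega(n\log n)$.

### 3.1. Proof of Theorem 1

We first give optimality conditions, and then construct a certificate that meets them.

**Proposition 1.** *(a) Let $\kappa\ge1$ and $\lambda>0$. The tensor $\mathcal M$ is the unique minimizer of (2) if both of the following hold:*

1. *$\|\mathcal P_T(\mathcal Z)\|_F\le\kappa\|\mathcal P_{T^\perp}(\mathcal Z)\|_F$ whenever $\mathcal P_\Omega(\mathcal Z)=0$.*
2. *$\lambda\mathcal H=\mathcal Y+\mathcal D-\mathcal P_{T^\perp}(\mathcal W)$, where $\mathcal Y$ is supported on $\Omega$ and $2\kappa\sqrt{n_3}\|\mathcal D\|_F+\|\mathcal W\|<\lambda$.*

*(b) If $\mathcal M$ is a minimizer of (2), then some $\mathcal Y$ supported on $\Omega$ satisfies $\mathcal P_T(\mathcal Y)=\mathcal H$ and $\|\mathcal Y\|\le1$.*

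*Proof.* (a) Let $\mathcal Z\neq0$ vanish on $\Omega$, and put $z=\|\mathcal P_{T^\perp}(\mathcal Z)\|_{\rm TNN}$. Condition 1 and (3) give $z>0$ and $\sqrt{n_3}\|\mathcal Z\|_F\le2\kappa z$. Since $\langle\mathcal Y,\mathcal Z\rangle=0$,

$$\lambda n_3|\langle\mathcal H,\mathcal Z\rangle|\le n_3\|\mathcal D\|_F\|\mathcal Z\|_F+\|\mathcal W\|z<\lambda z .$$

By (4), $\|\mathcal M+\mathcal Z\|_{\rm TNN}-\|\mathcal M\|_{\rm TNN}\ge n_3\langle\mathcal H,\mathcal Z\rangle+z>0$.

(b) At a minimizer, some subgradient is orthogonal to all feasible directions, so it is supported on $\Omega$. Divide it by $n_3$ and use (4). □

Until the last step, let $\Omega$ consist of $N=\lceil1800\Lambda L\rceil$ independent draws $\xi_1,\dots,\xi_N$, each equal to $\xi$ with probability $s_\xi/L$. The three lemmas below are proved in Appendix B.

**Lemma 1.** *Condition 1 of Proposition 1 holds with $\kappa=e^\Lambda$, with probability at least $1-2\delta/5$.*

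Call a tensor *admissible* if it vanishes wherever $a_ib_j=0$. The tensor $\mathcal H$ is admissible, and $\mathcal P_T$ preserves admissibility by (5).

**Definition 4** (Blocks, clipping and potential). A *block* $g$ is one of the following:

- a horizontal slice $(i,:,:)$, with weight $w_g=\sqrt{a_i}$;
- a lateral slice $(:,j,:)$, with weight $w_g=\sqrt{b_j}$;
- an entry $(i,j,k)$, with weight $w_g=\sqrt{a_ib_j}$.

Blocks of weight zero are discarded. Each entry with $a_ib_j>0$ lies in exactly three blocks. Let $\|\cdot\|_g$ be the Frobenius norm on $g$. For admissible $\mathcal D$, put $\rho_g=\|\mathcal D\|_g/w_g$ and define

$$\operatorname{clip}(\mathcal D)_\xi=\frac{\mathcal D_\xi}{\max\{1,\ \max_{g\ni\xi}\rho_g\}},\qquad \Phi(\mathcal D)=\sum_gw_g^2(\cosh\rho_g-1).$$

Thus $\|\operatorname{clip}(\mathcal D)\|_g\le w_g$ for every block. In terms of the increasing function $\chi(x)=(\cosh x-1)/x^2$, with $\chi(0)=1/2$, we have

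$$\Phi(\mathcal D)=\sum_\xi\mathcal D_\xi^2\sum_{g\ni\xi}\chi(\rho_g)\ \ge\ \frac32\|\mathcal D\|_F^2 .\tag{8}$$

**Lemma 2.** *Let $\mathcal G$ be admissible, with $\|\mathcal G\|_g\le w_g$ for every $g$. Draw $\xi$ with probability $s_\xi/L$, and put $\mathcal S=(\mathcal G_\xi/s_\xi)\mathcal E^\xi$, so that $\mathbb E\mathcal S=\mathcal G/L$. Then:*

*(a) $\|\mathcal P_T(\mathcal S)\|_g\le3w_g$ and $\mathbb E\|\mathcal P_T(\mathcal S)\|_g^2\le8w_g^2/L$ for every $g$;*

*(b) $\mathbb E\|\mathcal P_T(\mathcal S)\|_F^2\le\|\mathcal G\|_F^2/L$;*

*(c) $\|\mathcal S\|\le1/2$, and both $\mathbb E\,\overline{\mathcal S}\,\overline{\mathcal S}^*$ and $\mathbb E\,\overline{\mathcal S}^*\overline{\mathcal S}$ have norm at most $1/L$.*

We now construct the certificate. Set $h=1/50$, $\lambda=3\Lambda$, $\mathcal D_0=\lambda\mathcal H$ and $\mathcal Y_0=\mathcal W_0=0$. For $t=1,\dots,N$, let $\mathcal G_t=\operatorname{clip}(\mathcal D_{t-1})$. Form $\mathcal S_t$ from $\mathcal G_t$ and $\xi_t$ as in Lemma 2, put $\mathcal N_t=\mathcal S_t-\mathcal G_t/L$, and update

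$$\begin{aligned}
\mathcal Y_t&=\mathcal Y_{t-1}+h\mathcal S_t,\\
\mathcal W_t&=\mathcal W_{t-1}+h\mathcal N_t,\\
\mathcal D_t&=\mathcal D_{t-1}-h\mathcal G_t/L-h\mathcal P_T(\mathcal N_t).
\end{aligned}$$

Every $\mathcal Y_t$ is supported on $\Omega$, and every $\mathcal D_t$ is admissible. One step changes $\mathcal Y+\mathcal D$ by $h\mathcal P_{T^\perp}(\mathcal N_t)$, so

$$\lambda\mathcal H=\mathcal Y_t+\mathcal D_t-\mathcal P_{T^\perp}(\mathcal W_t)\quad\text{for all }t.\tag{9}$$

Unlike in golfing, only the centered term $\mathcal N_t$ is projected, and the residual $\mathcal D_t$ may leave $T$. The mean update therefore moves every entry toward zero, even after clipping. This yields the following contraction.

**Lemma 3.** $\ \mathbb E[\Phi(\mathcal D_t)\mid\xi_1,\dots,\xi_{t-1}]\le\left(1-\frac1{300L}\right)\Phi(\mathcal D_{t-1})$.

**The residual.** We have $\|\mathcal H\|_g\le w_g$ for every block, by Parseval for slices and by Cauchy–Schwarz for entries. Also $\|\mathcal H\|_F^2=R/n_3$. Hence (8) gives

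$$\Phi(\mathcal D_0)\le3\lambda^2\chi(\lambda)R/n_3\le\tfrac32e^\lambda R/n_3.$$

By Lemma 3 and (8),

$$\mathbb E\,n_3\|\mathcal D_N\|_F^2\le R\,e^{\lambda-N/(300L)}\le Re^{-3\Lambda}.$$

Markov's inequality shows that $\sqrt{n_3}\|\mathcal D_N\|_F\le e^{-\Lambda}$, except with probability at most $Re^{-\Lambda}\le\delta/5$.

**The spectral norm.** The matrices $\overline{\mathcal W}_t$ form a martingale. By Lemma 2(c), its increments have norm at most $h$. Centering only reduces the second moments, so both predictable quadratic variations have norm at most $h^2N/L\le0.73\Lambda$. Inequality (A2) gives

$$\mathbb P\big[\|\mathcal W_N\|\ge1.5\Lambda\big]\le(n_1+n_2)n_3\exp\left(-\frac{1.125\Lambda^2}{0.73\Lambda+0.01\Lambda}\right)\le\frac\delta5 .$$

Outside these two events, with $\kappa=e^\Lambda$,

$$2\kappa\sqrt{n_3}\|\mathcal D_N\|_F+\|\mathcal W_N\|\le2+1.5\Lambda<\lambda,$$

because $\Lambda>\log10$. Lemma 1, identity (9) and Proposition 1 now show that the $N$ draws recover $\mathcal M$ with probability at least $1-4\delta/5$.

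**Independent observations.** Make a Poisson number of draws, with mean $2000\Lambda L$. By the Poisson lower tail bound, there are fewer than $N$ with probability at most $e^{-10\Lambda L}\le\delta/5$. The entries now appear independently, with probabilities $1-e^{-2000\Lambda s_\xi}\le p_\xi$. This set can therefore be coupled inside the set of Theorem 1. Additional observations preserve unique recovery, which completes the proof. □

### 3.2. Proof of Theorem 2

All members of the family will have the same scores, so the plan uses one distribution for all of them. We draw $\mathcal M$ from the family independently of $\Omega$, using one or two random permutations.

In each case we define a count $Z\ge0$ that vanishes whenever $\mathcal M$ is a minimizer, and that changes by at most two under a transposition. We also define a sparsity event that does not involve the permutations. On this event, the mean of $Z$ over the permutations will be at least $n^{3/4}/5$. Inequality (A3) then bounds the conditional probability of success by $e^{-\sqrt n/400}\le1/4$. Since the overall success probability is at least $1/2$, *the sparsity event must fail with probability at least $1/4$.*

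**Case $r\ge2$.** We use block matrices as in [3]. Put $q=\lfloor n/r\rfloor$ and $n'=rq>n/2$. Fix a partition of $\{1,\dots,n'\}$ into sets $I_1,\dots,I_r$ of size $q$, and let $J_c=\sigma(I_c)$ for a uniform permutation $\sigma$. Choose $k$ uniformly and independently. The $k$-th frontal slice of $\mathcal M$ is

$$\mathbf M=\sum_{c=1}^r\mathbf 1_{I_c}\mathbf 1_{J_c}^\top,$$

and the other slices are zero. Every Fourier slice has rank $r$. The normalized scores are $n/n'<2$ on the first $n'$ indices and zero elsewhere.

Let $\Omega_k$ be the observed set in slice $k$. Suppose $\mathcal M$ minimizes (2). Comparison with tensors supported on that slice shows that $\mathbf M$ minimizes (1) on $\Omega_k$. Proposition 1(b), with $n_3=1$, gives a matrix $\mathbf Y$ supported on $\Omega_k$ such that $\|\mathbf Y\|\le1$ and $\mathbf Y\mathbf 1_{J_c}=\mathbf 1_{I_c}$ for every $c$.

Consider the bipartite graph with edge set $\Omega_k\cap\bigcup_c(I_c\times J_c)$. If $I\subset I_c$ has neighborhood $J$ in this graph, then $\mathbf Y\mathbf 1_J$ equals one on $I$. Hence $|I|\le\|\mathbf Y\mathbf 1_J\|^2\le|J|$, and Hall's theorem gives a perfect matching.

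Let $Z$ be $n'$ minus the size of a maximum matching in this graph. A transposition changes the edges at only two columns, so it changes $Z$ by at most two.

Put $d=\min\{n'/4,\ r\log n/12\}$. The sparsity event is $|\Omega_k|\le n'd/2$. On it, at least $n'/2$ of the first $n'$ rows have at most $d$ observations. Each $J_c$ is a uniform $q$-subset, so such a row is isolated with probability at least

$$\left(1-\frac q{n'-d}\right)^d\ge\left(1-\frac4{3r}\right)^d\ge e^{-3d/r}\ge n^{-1/4}.$$

Isolated rows are unmatched, so the mean of $Z$ is at least $n^{3/4}/4$. The sparsity event therefore fails with probability at least $1/4$, and

$$\mathbb E|\Omega|=n_3\,\mathbb E|\Omega_k|\ge\frac{n_3n'd}8\ge\frac{nn_3\min\{n,r\log n\}}{192}.$$

**Case $r=1$, $n_3=n$.** Put $q=\lfloor(n-1)/2\rfloor$, and take independent uniform permutations $\sigma,\tau$ of $\{1,\dots,q\}$. Set

$$\mathcal M_{i,\sigma(i),k}=\sin(2\pi\tau(i)k/n),\qquad 1\le i\le q .$$

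Also set $\mathcal M_{nnk}=1$ for odd $n$, and $\mathcal M_{nnk}=1+(-1)^k$ for even $n$. All other entries vanish. Each Fourier slice has exactly one nonzero entry. The normalized scores are $2$ on the first $q$ indices, $n-2q\le2$ on the last, and zero elsewhere.

Fix $i\le q$ and write $\theta_k=2\pi\tau(i)k/n$. Call $i$ *bad* if $\theta_k$ lies within $\pi/8$ of $2\pi\mathbb Z$ at every observed position $k$ of the tube $(i,\sigma(i))$. Let $Z$ count the bad indices. A transposition in either permutation changes $Z$ by at most two.

Suppose $\mathcal M$ is a minimizer. Take $\mathcal Y$ from Proposition 1(b), and let $y_k=\mathcal Y_{i,\sigma(i),k}$. The restriction of $\mathcal M$ to this tube belongs to $T$, and $\mathcal H$ equals $\frac2n\sin\theta_k$ there. Together with $\|\mathcal Y\|\le1$, this gives

$$\sum_ky_k\sin\theta_k=1,\qquad \Big|\sum_ky_ke^{\mathrm im\theta_k}\Big|\le1\quad\text{for all }m\in\mathbb Z.\tag{10}$$

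Let $f$ be the odd $2\pi$-periodic function equal to $\sin\theta$ on $[0,\pi/8]$, to $\sin(\pi/4-\theta)$ on $[\pi/8,\pi/4]$, and to zero on $[\pi/4,\pi]$. Its Fourier coefficients satisfy $f_0=0$ and

$$\sum_m|f_m|\le\Big(\sum_{m\ne0}m^{-2}\Big)^{1/2}\Big(\frac1{2\pi}\int_{-\pi}^{\pi}|f'|^2\Big)^{1/2}\le\frac\pi{\sqrt{12}}<1 .$$

If $i$ were bad, (10) would give $1=\sum_ky_kf(\theta_k)\le\sum_m|f_m|<1$. Thus $Z=0$ at a minimizer.

Put $d=\log n/12$. The sparsity event is $|\Omega|\le q^2d/2$. On it, at least half of the tubes $(i,j)$ with $i,j\le q$ have an observed set $S$ of size at most $d$.

For such a set, divide $(\mathbb R/\mathbb Z)^S$ into $16^{|S|}\le n^{1/4}$ equal boxes. One box contains the points $(\omega k/n)_{k\in S}$ for at least $n^{3/4}$ residues $\omega$. Taking differences, at least $n^{3/4}$ residues have $\omega k/n$ within $1/16$ of an integer for all $k\in S$. The set of all such residues is symmetric under $\omega\mapsto-\omega$, so at least $(n^{3/4}-2)/2$ of them lie in $\{1,\dots,q\}$.

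Each pair $(\sigma(i),\tau(i))$ is uniform, so the mean of $Z$ is at least $(n^{3/4}-2)/4\ge n^{3/4}/5$. Consequently $\mathbb E|\Omega|\ge q^2d/8\ge n^2\log n/400$ for large $n$. □

## 4. Concluding remarks

The additive rule of [1] needs only one logarithm. For cubic tensors it is then optimal, up to a constant, among all score-based plans for the convex program.

The lower bound concerns program (2) and nonadaptive plans. It does not apply to other decoders, or to schemes that use observed values, such as the two-phase method of [1]. We have not optimized the constants. Nor have we determined the best correlated plan for rectangular slices, for superpolynomial $n_3$, or for $r=1$ with $n_3\ne n$.

## Appendix A. Concentration inequalities

**Matrix Chernoff inequality** [18]. Let $\mathbf X_t$ be independent positive semidefinite $d\times d$ matrices with $\|\mathbf X_t\|\le B$ and $\sum_t\mathbb E\mathbf X_t=\mathbf I$. Then

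$$\mathbb P\Big[\lambda_{\min}\Big(\sum_t\mathbf X_t\Big)\le\tfrac12\Big]\le d\,e^{-1/(8B)}.\tag{A1}$$

**Matrix Freedman inequality** [19]. Let $\mathbf X_t$ be $d_1\times d_2$ martingale differences with $\|\mathbf X_t\|\le B$. Suppose that $\sum_t\mathbb E_{t-1}\mathbf X_t\mathbf X_t^*$ and $\sum_t\mathbb E_{t-1}\mathbf X_t^*\mathbf X_t$ have norm at most $v$ almost surely. Then

$$\mathbb P\Big[\Big\|\sum_t\mathbf X_t\Big\|\ge x\Big]\le(d_1+d_2)\exp\left(-\frac{x^2/2}{v+Bx/3}\right).\tag{A2}$$

**Random permutations** (cf. [20]). Let $Z\ge0$ depend on at most two independent uniform permutations of at most $n$ elements. Suppose that a transposition in either one changes $Z$ by at most two. Then

$$\mathbb P[Z=0]\le\exp\big(-(\mathbb EZ)^2/(16n)\big).\tag{A3}$$

To see this, expose the at most $2n$ values one at a time. Coupling by a transposition bounds each martingale increment by two, and Azuma's inequality applies.

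## Appendix B. Proof of technical lemmas

### B.1. Proof of Lemma 1

Define the positive semidefinite operator

$$\mathcal R(\mathcal Z)=\frac LN\sum_{t=1}^N\frac{\mathcal Z_{\xi_t}}{s_{\xi_t}}\,\mathcal E^{\xi_t}.$$

By (6), $\mathcal P_T(\mathcal E^\xi)=0$ when $s_\xi=0$, so $\mathbb E\,\mathcal P_T\mathcal R\mathcal P_T=\mathcal P_T$. Also by (6), each summand of $\mathcal P_T\mathcal R\mathcal P_T$ has norm at most $L/N$. Apply (A1) on $T$, whose dimension is at most $e^{2\Lambda}$. It gives $\mathcal P_T\mathcal R\mathcal P_T\succeq\frac12\mathcal P_T$, except with probability at most $e^{2\Lambda-225\Lambda}\le\delta/5$.

Since $\mathbb E\operatorname{tr}\mathcal R\le n_1n_2n_3$, Markov's inequality gives $\operatorname{tr}\mathcal R\le e^{2\Lambda}/2$, except with probability at most $\delta/5$.

If $\mathcal Z$ vanishes on $\Omega$, then $\mathcal P_T(\mathcal Z)=-\mathcal P_{T^\perp}(\mathcal Z)$ there. On the two events above,

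$$\tfrac12\|\mathcal P_T\mathcal Z\|_F^2\le\langle\mathcal P_T\mathcal Z,\mathcal R\mathcal P_T\mathcal Z\rangle=\langle\mathcal P_{T^\perp}\mathcal Z,\mathcal R\mathcal P_{T^\perp}\mathcal Z\rangle\le\tfrac12e^{2\Lambda}\|\mathcal P_{T^\perp}\mathcal Z\|_F^2.\qquad\square$$

### B.2. Proof of Lemma 2

Only indices with $a_ib_j>0$ contribute. Put $x_\xi=|\mathcal G_\xi|/s_\xi$ and $v_\xi=\mathcal G_\xi^2/s_\xi$. The entry bounds on $\mathcal G$ give

$$x_\xi\le\min\Big\{\tfrac12,\sqrt{a_i/b_j},\sqrt{b_j/a_i}\Big\},\qquad v_\xi\le\min\{a_i,b_j\}.\tag{11}$$

The slice bounds give

$$\sum_{j,k}v_\xi\le1,\qquad\sum_{i,k}v_\xi\le1,\qquad\sum_kv_\xi\le\frac{\min\{a_i,b_j\}}{a_i+b_j}\le\frac12 .\tag{12}$$

Moreover,

$$L\,\mathbb E\|\mathcal P_T(\mathcal S)\|_g^2=\sum_\xi v_\xi\|\mathcal P_T(\mathcal E^\xi)\|_g^2 .\tag{13}$$

The same identity for the Frobenius norm, combined with (6), proves (b).

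For (c), note that $\|\mathcal E^\xi\|=1$. The two second-moment matrices are diagonal, and their entries are $1/L$ times the first two sums in (12).

For (a), first let $g=(i',:,:)$. By (5), (6) and (11),

$$x_\xi^2\|\mathcal P_T(\mathcal E^\xi)\|_g^2\le\tfrac14\alpha_{i'i}+a_{i'}\le\tfrac54w_g^2 .$$

By (6) and (12), the sum in (13) is at most $\sum_i\alpha_{i'i}+\|\mathcal G\|_g^2\le2w_g^2$. Lateral slices are symmetric.

Now let $g=(i',j',k')$. The corresponding entry of $\mathcal A*\mathcal E^\xi*\mathcal B$ is an entry of the circular convolution of $\mathcal A(i',i,:)$ and $\mathcal B(j,j',:)$. By Cauchy–Schwarz, $\|\mathcal P_T(\mathcal E^\xi)\|_g\le c_1+c_2+c_3$, where

$$c_1=\mathbf 1_{j=j'}|\mathcal A_{i',i,k'-k}|,\qquad c_2=\mathbf 1_{i=i'}|\mathcal B_{j,j',k'-k}|,\qquad c_3=\sqrt{\alpha_{i'i}\beta_{jj'}} .$$

Equations (5) and (11) show that each of $x_\xi c_1$, $x_\xi c_2$ and $x_\xi c_3$ is at most $\sqrt{a_{i'}b_{j'}}=w_g$. This is the first claim. For the second, (5), (11) and (12) give

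$$\sum_\xi v_\xi c_1^2\le b_{j'}\sum_i\alpha_{i'i}=w_g^2,\qquad\sum_\xi v_\xi c_2^2\le w_g^2,\qquad\sum_\xi v_\xi c_3^2\le\frac12\sum_{i,j}\alpha_{i'i}\beta_{jj'}=\frac{w_g^2}2 .$$

Since $(c_1+c_2+c_3)^2\le3(c_1^2+c_2^2+c_3^2)$, the sum in (13) is at most $7.5\,w_g^2$. □

### B.3. Proof of Lemma 3

Condition on the past, and write $\mathcal D=\mathcal D_{t-1}$, $\mathcal G=\mathcal G_t$ and $\Delta=\mathcal D_t-\mathcal D$. Then $\mathbb E\Delta=-h\mathcal G/L$.

**First-order term.** The gradient of $\Phi$ has entries $\mathcal D_\xi\sum_{g\ni\xi}\sinh(\rho_g)/\rho_g$. For $x>0$ we have $\cosh x-1\le\min\{1,x\}\sinh x$, which is equivalent to

$$\frac{\sinh x}{x\max\{1,x\}}\ge\chi(x).$$

At each entry, keep only the block with the largest $\rho_g$. Since $\chi$ is increasing, (8) gives

$$\langle\nabla\Phi(\mathcal D),\mathcal G\rangle\ge\sum_\xi\mathcal D_\xi^2\max_{g\ni\xi}\chi(\rho_g)\ge\frac13\Phi(\mathcal D).\tag{14}$$

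**Second-order term.** Lemma 2(a) and $L\ge2$ give

$$\|\Delta\|_g\le h\left(\tfrac1L+3+3\right)w_g\le7hw_g,\qquad \mathbb E\|\Delta\|_g^2\le h^2\left(\frac1{L^2}+\frac8L\right)w_g^2\le\frac{9h^2}Lw_g^2 .$$

Lemma 2(b), the bound $\|\mathcal G\|_F\le\|\mathcal D\|_F$ and (8) give

$$\sum_g\mathbb E\|\Delta\|_g^2=3\,\mathbb E\|\Delta\|_F^2\le\frac{9h^2}{2L}\|\mathcal G\|_F^2\le\frac{3h^2}L\Phi(\mathcal D).$$

The Hessian of $\mathbf x\mapsto\cosh\|\mathbf x\|$ has norm $\cosh\|\mathbf x\|$. The Taylor remainder on a block is therefore at most $\frac12e^{7h}\cosh(\rho_g)\|\Delta\|_g^2$. Write $\cosh\rho_g=1+(\cosh\rho_g-1)$, and use the summed bound for the first part and the blockwise bound for the second. The expected total remainder is at most

$$\frac{e^{7h}}2\cdot\frac{(3+9)h^2}L\,\Phi(\mathcal D).$$

Combining this with (14),

$$\mathbb E\,\Phi(\mathcal D+\Delta)\le\left(1-\frac{h/3-6e^{7h}h^2}{L}\right)\Phi(\mathcal D).$$

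For $h=1/50$ we have $h/3=1/150$ and $6e^{7h}h^2<1/300$. □
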